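\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bw}{\boldsymbol w}
\newcommand{\bh}{\boldsymbol h}
\newcommand{\be}{\boldsymbol e}
\newcommand{\bb}{\boldsymbol b}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Span}{span}

\title{Randomized Range Finding under Feedback and Application to Subspace Acceleration}
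\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the randomized range finder compresses the history of a running computation, each new column may depend on the current sketch. The classical error bounds exclude such feedback. We show that they are false in its presence, whatever the oversampling, and we determine what replaces them. The worst-case error is described by a scalar equation in the singular values and the number $M$ of columns, up to polynomial factors and small shifts of the parameters. For long histories, its solution is the geometric mean of the leading singular values. For singular values $\rho^{-j}$ and a sketch with $m$ columns, we obtain the exact convergence rate for every $M>m$: the classical rate $\rho^{-m}$ survives if and only if $M=o(m^2)$, and it deteriorates to $\rho^{-m/2}$ as $M/m^2\to\infty$. One adaptively chosen row is enough to cause this loss. We apply the analysis to randomized subspace acceleration for sequences of linear systems, removing the assumption that the systems are solved exactly.
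\end{abstract}

\section{Introduction}

Many simulations spend much of their time on a sequence of linear systems
\begin{equation}\label{eq:seq}
A(t_i)\bx(t_i)=\bb(t_i),\qquad A(t_i)\in\R^{n\times n},\quad i=1,2,\ldots,
\end{equation}
that become available one after the other. An iterative solver can be accelerated by taking its initial guess from the span of earlier solutions~\cite{Fischer}. Guido, Kressner and Ricci~\cite{GKR} made this inexpensive for long histories. They replace the matrix $X\in\R^{n\times M}$ of the last $M$ solutions by the sketch $\Omega=XZ$, where $Z\in\R^{M\times m}$ is Gaussian, and they draw a new row of $Z$ whenever a solution arrives.

Their method rests on the error bound of Halko, Martinsson and Tropp~\cite{HMT}, which requires $X$ to be independent of $Z$. In~\cite{GKR} this is ensured by assuming exact solves, an assumption described there as idealistic. In an actual run the sketch determines the initial guess, the initial guess affects the computed solution, and the computed solution enters both the sketch and the later systems. A similar loop appears whenever a reduced basis is built from the computation that it steers; see~\cite{Luneau} for a recent example. This raises a question about one of the basic algorithms of randomized linear algebra~\cite{EKN}: how accurate is the range finder if every column may depend on the sketch of the preceding ones?

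Adaptive inputs have been studied in other settings. Hardt and Woodruff~\cite{HW} break linear sketches by querying one fixed sketching matrix many times. Their attack does not apply here, because each row of $Z$ is drawn after the corresponding column has been chosen. Fresh randomness of this kind is known to protect sampling methods~\cite{Braverman}, and deterministic methods such as Frequent Directions~\cite{FD} are unaffected by feedback. The work closest to ours comes from sequential decision making. Li~\cite{Li} proves a Johnson--Lindenstrauss lemma for adapted sequences, and Janz, Litvak and Szepesv\'ari~\cite{JLS} control adaptively generated sketches whose size is of order $n\log M$. These are sufficient conditions for preserving a fixed vector or the whole space. They do not address low-rank approximation with $m\ll n$. That adaptivity can have a logarithmic price in regression is known from~\cite{LaiWei,Lattimore}.

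In this paper we answer the question with matching upper and lower bounds. If the singular values of $X$ are bounded by $s_1\ge s_2\ge\cdots$, the worst-case error is essentially the solution $g$ of
\begin{equation}\label{eq:intro}
\sum_{j\le m}\log_+\frac{g^2}{s_j^2}
=M\Big(1-\exp\Big(-\frac1M\sum_{j\le m}\log_+\frac{s_j^2}{g^2}\Big)\Big),
\end{equation}
where $\log_+=\max\{\log,0\}$. Theorems~\ref{thm:upper} and~\ref{thm:lower} make this precise. As $M$ grows, $g$ moves from $s_m$ to the geometric mean $(s_1\cdots s_m)^{1/m}$. Consequently, feedback preserves algebraic convergence rates but changes exponential ones. For $s_j=\rho^{-j}$, the decay that arises from analytic time dependence in~\eqref{eq:seq}, the worst-case error is
\[
\rho^{-\theta m+O(\sqrt{m\log m})},\qquad
(1-\theta)^2=\alpha\big(1-e^{-\theta^2/\alpha}\big),\qquad
\alpha=\frac{M}{m^2\log\rho}.
\]

Section~\ref{sec:alg} recalls the algorithm and defines feedback. Section~\ref{sec:theory} contains the two bounds and the exact rate. In Section~\ref{sec:app} we return to subspace acceleration and identify two situations in which the classical accuracy is retained.

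\section{Algorithm}\label{sec:alg}

We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_j(\cdot)$ for the $j$th largest singular value and $\preceq$ for the semidefinite order. Arithmetic is exact throughout.

\subsection{Randomized range finder}

Algorithm~\ref{alg} processes $X=[\bx_1\,|\cdots|\,\bx_M]$ one column at a time. It ends with $\Omega_M=XZ$, where $Z=[\bz_1\,|\cdots|\,\bz_M]^T$.

\begin{algorithm}[h]
\caption{Progressive randomized range finder}\label{alg}
\begin{algorithmic}[1]
\State $\Omega_0=0\in\R^{n\times m}$
\For{$i=1,\ldots,M$}
\State Receive $\bx_i\in\R^n$
\State Draw a standard Gaussian vector $\bz_i\in\R^m$
\State $\Omega_i=\Omega_{i-1}+\bx_i\bz_i^T$
\EndFor
\State Return the orthogonal projector $P$ onto $\Span(\Omega_M)$
\end{algorithmic}
\end{algorithm}

If $X$ is deterministic and $m=r+p$ with $r,p\ge2$, then~\cite[Theorem~10.5]{HMT} gives
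\begin{equation}\label{eq:HMT}
\E\|(I-P)X\|_F\le\Big(1+\frac r{p-1}\Big)^{1/2}\Big(\sum_{j>r}\sigma_j(X)^2\Big)^{1/2}.
\end{equation}

\subsection{Feedback}

Let $\F_0\subset\F_1\subset\cdots$ be a filtration such that $\bz_i$ is $\F_i$-measurable and independent of $\F_{i-1}$. We call $X$ \emph{predictable} if every $\bx_i$ is $\F_{i-1}$-measurable. Thus a column may depend on everything that happened before it, but not on the random vector that will multiply it.

The sliding window of~\cite{GKR} is of this form. The contribution of a solution leaving the window is subtracted from the sketch, so at any fixed time step the sketch is a sum over the $M$ solutions in the window. We number these $1,\ldots,M$ and include all earlier randomness in $\F_0$.

\section{Convergence Analysis}\label{sec:theory}

We measure the compressibility of $X$ by a deterministic bound on its singular values.

\begin{assumption}\label{ass}
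The matrix $X$ is predictable and satisfies $\sigma_j(X)\le s_j$ almost surely for all $j$, where $s_1\ge s_2\ge\cdots>0$ are given numbers.
\end{assumption}

For $M>0$ let $\psi_M(a)=M(1-e^{-a/M})$. On $a\ge0$, this function is nondecreasing and $1$-Lipschitz in each of $a$ and $M$, and it tends to $a$ as $M\to\infty$. Given $s_1\ge\cdots\ge s_k>0$, put
\[
S_+(g)=\sum_{j=1}^k\log_+\frac{s_j^2}{g^2},\qquad
S_-(g)=\sum_{j=1}^k\log_+\frac{g^2}{s_j^2}.
\]
By monotonicity there is a unique $g\in[s_k,s_1]$ with
\begin{equation}\label{eq:law}
S_-(g)=\psi_M(S_+(g)).
\end{equation}
We denote it by $\G_M(s_1,\ldots,s_k)$. It is homogeneous of degree one in the $s_j$, and it increases with $M$ to the limit $(s_1\cdots s_k)^{1/k}$.

\subsection{Accuracy under arbitrary feedback}

\begin{theorem}\label{thm:upper}
Let $m\ge19$, $k=m-18$, $0<\delta<1/3$, and suppose that
\[
\Gamma=4\sum_{j\ge1}\log\big(1+s_j^2/s_k^2\big)+13m+8\log(1/\delta)
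\]
is finite. Under Assumption~\ref{ass}, with probability at least $1-3\delta$,
\[
\|(I-P)X\|_F\le\frac{13\sqrt\Gamma}{\delta}\,\G_M(s_1,\ldots,s_k)
\le\frac{13\sqrt\Gamma}{\delta}\,(s_1\cdots s_k)^{1/k}.
\]
The same holds if $X$ has more than $M$ columns, provided that the squared norms of those outside a fixed set of $M$ positions sum to at most $s_k^2/m$.
\end{theorem}

For example, let $s_j=j^{-a}$ with $a>1/2$. For fixed $\delta$ we have $\Gamma=O(m)$ and $(k!)^{-a/k}\le(e/k)^a$. The error is therefore $O(m^{1/2-a})$ uniformly in $M$. This is the order of the best rank-$m$ error $(\sum_{j>m}s_j^2)^{1/2}$.

\subsubsection{Proof of Theorem~\ref{thm:upper}}

We bound $I-P$ by the regularized projector $\mu(\mu I+\Omega\Omega^T)^{-1}$. An adaptive column can increase this matrix on average, and we compensate by lowering $\mu$ just before the update. The error is then controlled by the initial value of $\mu$, as long as $\mu$ has not fallen too far. Moving the argument of a resolvent to cancel its drift is the idea behind the barrier method~\cite{BSS,SV} and the method of characteristics in random matrix theory~\cite{SW}.

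The following lemma compares the drift of the resolvent with the growth of the determinant. It places no restriction on the size of the new column.

\begin{lemma}\label{lem:step}
Fix $\Omega\in\R^{n\times m}$, $\bx\in\R^n$ and $\mu>0$. For a standard Gaussian vector $\bz\in\R^m$, let
\[
K=\mu I+\Omega\Omega^T,\qquad K'=\mu I+(\Omega+\bx\bz^T)(\Omega+\bx\bz^T)^T,
\]
and set $\Delta=\det K'/\det K$ and $\varepsilon=1-\E\Delta^{-1}$. Suppose that $R=\mu(\mu I+\Omega^T\Omega)^{-1}$ has trace $\nu\ge18$. Then $0\le\varepsilon\le\min\{1,m\|\bx\|_2^2/\mu\}$, and $\gamma=\varepsilon/(\nu-13)$ satisfies
\[
\E K'^{-1}\preceq K^{-1}+\gamma K^{-1}\Omega\Omega^TK^{-1},\qquad
\E\,\bx^TK'^{-1}\bx\le\gamma.
\]
\end{lemma}

\begin{proof}
We may assume $\bx\ne0$. Note that $R=I-\Omega^TK^{-1}\Omega$, and put
\[
a=\bx^TK^{-1}\bx,\qquad \boldsymbol\beta=\Omega^TK^{-1}\bx,\qquad
b=\boldsymbol\beta^T\bz,\qquad c=\bz^TR\bz.
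\]
For $\bv\in\R^n$ put $f=\bv^TK^{-1}\bx$, $\bh=\Omega^TK^{-1}\bv$ and $\eta=\bh^T\bz$. We have
\[
K'=K+[\bx\,|\,\Omega\bz]\begin{bmatrix}\|\bz\|_2^2&1\\1&0\end{bmatrix}[\bx\,|\,\Omega\bz]^T.
\]
The determinant lemma and the Woodbury formula give $\Delta=(1+b)^2+ac$ and
\begin{equation}\label{eq:wood}
\bv^T(K'^{-1}-K^{-1})\bv=\frac{a\eta^2-2(1+b)f\eta-cf^2}{\Delta},\qquad
\bx^TK'^{-1}\bx=\frac a\Delta.
\end{equation}

Write $\Delta=\|\bw\|_2^2$, where $\bw=(1+b,\sqrt a\,R^{1/2}\bz)$ is affine in $\bz$. The Cauchy--Schwarz inequality gives $\boldsymbol\beta\boldsymbol\beta^T\preceq a(I-R)$. Hence $\|\boldsymbol\beta\|_2^2\le a$, and the linear part of $\bw$ has norm at most $\sqrt a$. The Jacobian of $\bw\mapsto\bw/\|\bw\|_2^2$ has norm $1/\Delta$. Thus the derivative $\partial$ with respect to $\bz$ in any unit direction satisfies
\[
|\partial\Delta|\le2\sqrt{a\Delta},\qquad
\Big|\partial\,\frac{1+b}{\Delta}\Big|\le\frac{\sqrt a}{\Delta},\qquad
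\partial^2\frac1\Delta\le\frac{6a}{\Delta^2}.
\]
Since $K'\succeq\mu I$, the polynomial $\Delta$ is bounded away from zero, and we may use Gaussian integration by parts. With $\|R\bz\|_2^2\le c\le\Delta/a$, it gives for $j=1,2$
\[
\E[c\Delta^{-j}]=\nu\,\E\Delta^{-j}-j\,\E\big[\Delta^{-j-1}(R\bz)^T\nabla\Delta\big]\ge(\nu-2j)\,\E\Delta^{-j}.
\]
Set $J=\E\Delta^{-1}$. It follows that
\begin{equation}\label{eq:ibp1}
\E[c/\Delta]\ge(\nu-2)J,\qquad a(\nu-4)\,\E\Delta^{-2}\le\E[ac/\Delta^2]\le J.
\end{equation}
Integrating by parts once and twice in the direction $\bh$, respectively, yields
\begin{equation}\label{eq:ibp2}
\Big|\E\frac{(1+b)\eta}{\Delta}\Big|\le\sqrt a\,\|\bh\|_2J,\qquad
\E\frac{\eta^2}{\Delta}\le\Big(1+\frac6{\nu-4}\Big)\|\bh\|_2^2J.
\end{equation}
We insert these estimates into~\eqref{eq:wood} and maximize over $f$:
\begin{equation}\label{eq:drift}
\E\,\bv^T(K'^{-1}-K^{-1})\bv
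\le\Big(1+\frac6{\nu-4}+\frac1{\nu-2}\Big)aJ\|\bh\|_2^2
\le\frac{\nu+3}{\nu-4}\,aJ\|\bh\|_2^2.
\end{equation}

Next, divide $\Delta-1=ac+2b(1+b)-b^2$ by $\Delta$ and take expectations. By~\eqref{eq:ibp1} and~\eqref{eq:ibp2} with $\bv=\bx$, we obtain $\varepsilon\ge(\nu-6)aJ\ge0$. Since $(\nu+3)(\nu-13)\le(\nu-4)(\nu-6)$, the two claimed inequalities follow from~\eqref{eq:drift} and~\eqref{eq:wood}. Finally, $J\ge1/\E\Delta\ge1/(1+am)$, so that $\varepsilon\le am\le m\|\bx\|_2^2/\mu$.
\end{proof}

We now prove the theorem. Let $\bar M\ge M$ be the total number of columns and let $X_i=[\bx_1\,|\cdots|\,\bx_i]$.

\paragraph{Step 1: Singular values of the sketch.}
The self-normalized inequality~\cite[Theorem~1]{APS} states that, for $\lambda>0$ and a fixed unit vector $\bv\in\R^m$, with probability at least $1-\delta'$,
\[
\|(\lambda I+X_iX_i^T)^{-1/2}\Omega_i\bv\|_2^2\le\log\det(I+X_iX_i^T/\lambda)+2\log(1/\delta')
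\]
for all $i$. Apply it with $\lambda=s_k^2$ and $\delta'=5^{-m}\delta$ on a $\frac12$-net of the unit sphere with at most $5^m$ points. Passing from the net to the sphere costs a factor $4$. Hence, with probability at least $1-\delta$, we have $\Omega_i\Omega_i^T\preceq\Gamma(s_k^2I+XX^T)$ for all $i$, and therefore
\begin{equation}\label{eq:env}
\sigma_j(\Omega_i)\le\omega_j:=\sqrt{2\Gamma}\,s_{\min\{j,k\}},\qquad j=1,\ldots,m.
\end{equation}

\paragraph{Step 2: Choice of the regularization.}
Define
\[
H_i(\mu)=\log\det(\mu I+\Omega_i^T\Omega_i)-18\log\mu,\qquad
F(\mu)=\sum_{j=1}^m\log(\mu+\omega_j^2)-18\log\mu.
\]
If $\Omega_i$ satisfies~\eqref{eq:env}, then $H_i\le F$ and $H_i'\ge F'$. The minimizer $\mu_*$ of $F$ is determined by $\sum_j\mu_*/(\mu_*+\omega_j^2)=18$. Thus Lemma~\ref{lem:step} applies whenever~\eqref{eq:env} holds and $\mu\ge\mu_*$. Moreover,
\begin{equation}\label{eq:mustar}
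\mu_*\ge18\,\omega_k^2/m\ge10s_k^2.
\end{equation}
Set
\[
g=\G_M(\omega_1,\ldots,\omega_k),\qquad C=80/\delta,\qquad\mu_0=Cg^2.
\]
The last $19$ of the $\omega_j$ are at most $g$, and $19\cdot\frac{80}{81}>18$. Hence $\mu_0>\mu_*$.

Let $\Delta_i(\mu)$ and $\varepsilon_i(\mu)$ be the quantities of Lemma~\ref{lem:step} for $\Omega_{i-1}$, $\bx_i$ and $\bz_i$. Define $\mu_i$ as the largest $\mu\in[\mu_*,\mu_{i-1}]$ that satisfies
\begin{equation}\label{eq:char}
H_{i-1}(\mu_{i-1})-H_{i-1}(\mu)=\varepsilon_i(\mu).
\end{equation}
Both sides are continuous in $\mu$. Let $\tau$ be the first $i$ for which $\Omega_{i-1}$ violates~\eqref{eq:env} or~\eqref{eq:char} has no solution, with $\tau=\infty$ if there is none. Put $\mu_i=\mu_*$ for $i\ge\tau$. Both $\mu_i$ and the event $\{\tau>i\}$ are $\F_{i-1}$-measurable. We abbreviate $\Delta_i=\Delta_i(\mu_i)$ and $\varepsilon_i=\varepsilon_i(\mu_i)$.

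For $i<\tau$, let $\nu$ and $\gamma$ be as in the lemma with $\mu=\mu_i$, and let $\xi=1-\mu_i/\mu_{i-1}$. We claim that $\xi\ge\gamma$. Indeed, \eqref{eq:char} and $\log(1+x)\le x$ give
\[
\varepsilon_i\le\xi\Big(\frac\nu{1-\xi}-18\Big).
\]
If $\xi<\gamma\le1/(\nu-13)$, then $\nu/(1-\xi)\le\nu+\nu/(\nu-14)\le\nu+5$. This leads to the contradiction $\varepsilon_i\le\xi(\nu-13)<\varepsilon_i$.

\paragraph{Step 3: A supermartingale.}
Let
\[
N_i(\mu)=\mu(\mu I+\Omega_i\Omega_i^T)^{-1},\qquad
Y_i=\mu_i+\tr\big(X_i^TN_i(\mu_i)X_i\big).
\]
On $\{\tau>i\}$, write $N=N_{i-1}(\mu_i)$. Lemma~\ref{lem:step} and $\xi\ge\gamma$ give
\[
\E[N_i(\mu_i)\mid\F_{i-1}]\preceq N+\xi N(I-N)\preceq N\big(I-\xi(I-N)\big)^{-1}=N_{i-1}(\mu_{i-1})
\]
and
\[
\mu_i+\E[\bx_i^TN_i(\mu_i)\bx_i\mid\F_{i-1}]\le(1+\xi)\mu_i\le\mu_{i-1}.
\]
Hence $Y_i\mathbf 1_{\{\tau>i\}}$ is a nonnegative supermartingale starting at $\mu_0$. Because $I-P\preceq N_{\bar M}(\mu)$ for every $\mu>0$, we conclude that
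\begin{equation}\label{eq:super}
\E\big[\|(I-P)X\|_F^2\,\mathbf 1_{\{\tau>\bar M\}}\big]\le\mu_0.
\end{equation}

\paragraph{Step 4: The construction does not stop.}
The products $\prod_{l\le i}(\Delta_l(1-\varepsilon_l))^{-1}$ form a positive martingale with mean one. By the maximal inequality, with probability at least $1-\delta$,
\begin{equation}\label{eq:ville}
\sum_{l\le i}\log\frac1{1-\varepsilon_l}\le\sum_{l\le i}\log\Delta_l+\log\frac1\delta\qquad\text{for all }i.
\end{equation}
Suppose that~\eqref{eq:env} and~\eqref{eq:ville} hold for all $i$ and that $\tau\le\bar M$. We derive a contradiction. Put
\[
T_-=F(\mu_0)-F(\mu_*),\qquad T_+=F(\mu_0)-k\log\mu_0=\sum_{j=1}^m\log(1+\omega_j^2/\mu_0),
\]
and
\[
D=\sum_{i\le\tau}\big(H_{i-1}(\mu_{i-1})-H_{i-1}(\mu_i)\big).
\]
From $H_i'\ge F'$ we get $D\ge T_-$. We also have $D\le\sum_{i\le\tau}\varepsilon_i$. For the terms $i<\tau$ this is~\eqref{eq:char}. For $i=\tau$, the left-hand side of~\eqref{eq:char} vanishes at $\mu_{\tau-1}$ and, there being no solution, stays below the right-hand side. Since $\log\Delta_i=H_i(\mu_i)-H_{i-1}(\mu_i)$, telescoping gives
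\[
\sum_{i\le\tau}\log\Delta_i=D+H_\tau(\mu_*)-k\log\mu_0\le D-T_-+T_+.
\]
By Lemma~\ref{lem:step} and~\eqref{eq:mustar}, the additional small columns contribute at most $0.1$ to $\sum\varepsilon_i$. At most $M$ terms remain. Applying Jensen's inequality for $x\mapsto1-e^{-x}$ to them and using~\eqref{eq:ville}, we obtain
\[
D\le0.1+\psi_M\big(D-T_-+T_++\log(1/\delta)\big).
\]
As $\psi_M$ is $1$-Lipschitz and $D\ge T_-$, this implies
\begin{equation}\label{eq:contra}
T_--\psi_M(T_+)\le0.1+\log(1/\delta).
\end{equation}

We compare $T_\pm$ with the sums $S_\pm(g)$ formed from $\omega_1,\ldots,\omega_k$. Using $F(\mu_*)\le F(18\omega_k^2)$, $18\log(1+\frac1{18})\le1$ and $\omega_k\le g$, we have
\[
T_-\ge S_-(g)+\sum_{j\le k}b_j-1,\qquad T_+\le S_+(g)+\sum_{j\le k}a_j+\frac{18}C,
\]
where $y_j=g^2/\omega_j^2$ and
\[
b_j=\log\frac{\mu_0+\omega_j^2}{18\omega_k^2+\omega_j^2}-\log_+y_j,\qquad
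a_j=\log\Big(1+\frac1{Cy_j}\Big)-\log_+\frac1{y_j}.
\]
If $y_j<1$, then $b_j\ge\log\frac{Cy_j+1}{18y_j+1}$ and $a_j=\log\frac{Cy_j+1}C$, so that $b_j\ge\max\{a_j,0\}$. If $y_j\ge1$, which is the case for $j=k$, then $b_j\ge\log(C/19)$ and $0\le a_j\le1/C$. Together with~\eqref{eq:law}, this shows
\[
T_--\psi_M(T_+)\ge\log\frac C{19}-1-\frac{19}C>0.1+\log\frac1\delta,
\]
which contradicts~\eqref{eq:contra}.

Thus $\tau>\bar M$ with probability at least $1-2\delta$. By~\eqref{eq:super} and Markov's inequality, with probability at least $1-3\delta$ the squared error is at most
\[
\mu_0/\delta=160\,\delta^{-2}\,\Gamma\,\G_M(s_1,\ldots,s_k)^2.
\]
This proves Theorem~\ref{thm:upper}.\qed

\subsection{Optimality of the error bound}

The next result shows that the quantity $\G_M$ is attained, even when feedback is confined to a single row.

\begin{theorem}\label{thm:lower}
Let $m\ge2$, $n\ge m+1$, $M\ge2m+2$ and
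\[
\ell=\big\lceil2\sqrt{m\log(10M)}+2\log(10M)\big\rceil+3.
\]
For any $s_1\ge s_2\ge\cdots>0$ there is a matrix $X\in\R^{n\times M}$ satisfying Assumption~\ref{ass}, with all rows but one deterministic, such that with probability at least $0.7$
\[
\|(I-P)X\|_2\ge\frac1{100M^5}\,\G_{M-2m-1}(s_2,\ldots,s_{m+\ell+1}).
\]
\end{theorem}

In particular, no amount of oversampling makes~\eqref{eq:HMT} valid for all predictable matrices. Take $s_1=s_2=\kappa$ and $s_j=1$ for $j\ge3$. The matrix constructed below has rank at most $m+1$, so its best rank-two error is at most $\sqrt m$. For large $\kappa$, however, the lower bound exceeds
\[
\frac1{100M^5}\exp\Big(\frac{M-2m-1}{2(m+\ell)}\Big),
\]
which tends to infinity with $M$ for every fixed $m$.

\subsubsection{Proof of Theorem~\ref{thm:lower}}

We construct a vector $\bu$ that is orthogonal to the final sketch but not to the first column of $X$. New columns are chosen orthogonal to the current $\bu$. They leave $\by=\Omega^T\bu$ unchanged and turn one row of the sketch in a random direction. A small correction of $\bu$ then removes the component of $\by$ along that row, much as in the randomized Kaczmarz method~\cite{StrohmerVershynin}. The sum $S_+$ limits how often rows can be turned, and $S_-$ measures how much contraction is needed.

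Put $a_j=s_{j+1}$, $m'=m+\ell$, $M'=M-2m-1$ and $g=\G_{M'}(a_1,\ldots,a_{m'})$. Let $S_\pm$ be the corresponding sums at $g$. If $g\le a_m$, the deterministic diagonal matrix with entries $s_1,\ldots,s_{m+1}$ has error at least $g$. We may therefore assume $g>a_m$. Then $S_->0$, hence $S_+>0$, and the number $r$ of indices with $a_j>g$ satisfies $1\le r<m$. Set
\[
\hat a_j=\min\{a_j,g\},\qquad\eta=\frac1{170M^2m^{5/2}}.
\]
We use only $m+1$ coordinates of $\R^n$, numbered $0,\ldots,m$.

\paragraph{Step 1: The deterministic rows.}
The first columns of $X$ are $\eta g\be_0,\hat a_1\be_1,\ldots,\hat a_m\be_m$. Afterwards, for $j=1,\ldots,r$ in turn, we raise the squared norm of row $j$ from $g^2$ to $a_j^2$ along a geometric progression with
\[
n_j=\lceil M'L_j/S_+\rceil\text{ steps},\qquad L_j=\log(a_j^2/g^2).
\]
Number all these steps $i=1,\ldots,N$, so that $N\le M'+r$. Step $i$ appends one column, whose only nonzero entry in rows $1,\ldots,m$ is $h_i$, located in row $j(i)$. Let $T_i$ be the squared norm of that row after the step, and put $\varepsilon_i=h_i^2/T_i\in(0,1)$. Then
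\begin{equation}\label{eq:budget}
\sum_{i=1}^N\varepsilon_i=\sum_{j=1}^r\psi_{n_j}(L_j)\ge\sum_{j=1}^r\frac{L_j}{S_+}\psi_{M'}(S_+)=S_-.
\end{equation}
We have used $m+1+N\le M$ columns, and we set the remaining ones to zero.

Rows $1,\ldots,m$ of $X$ have disjoint supports and final norms $a_1,\ldots,a_m$. At any fixed time, the corresponding rows of the sketch are independent isotropic Gaussian vectors.

\paragraph{Step 2: The adaptive row.}
For $r\le d\le m$ let
\[
\beta_d=\sum_{l=r}^{d-1}(m'-l)\log(\hat a_l^2/\hat a_{l+1}^2).
\]
Summation by parts gives $\beta_m\le S_-$. For $x\ge0$, let $d(x)$ be the largest $d\in\{r,\ldots,m\}$ with $\beta_d\le x$. Put $d_i=d(\varepsilon_1+\cdots+\varepsilon_i)$ for $0\le i\le N$. These numbers are deterministic and nondecreasing, and $d_N=m$ by~\eqref{eq:budget}.

The function $x\mapsto1/(m'-d(x))$ is nondecreasing and at most $\frac12$. Its integral over $[0,\beta_d]$ equals $\log(g^2/\hat a_d^2)$. A left Riemann sum with steps at most one falls short of the integral by at most $\frac12$, and dropping its last term loses at most another $\frac12$. Hence
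\begin{equation}\label{eq:riemann}
\sum_{l=1}^{i-1}\frac{\varepsilon_l}{m'-d_{l-1}}\ge\log\frac{g^2}{\hat a_{d_i}^2}-1,\qquad0\le i\le N.
\end{equation}

Let $\Omega^{(0)}$ be the sketch of the first $m+1$ columns and $\Omega^{(i)}$ the sketch after step $i$. Let $\bu_i$ minimize $\|(\Omega^{(i)})^T\bu\|_2$ over $\bu\in\be_0+\Span\{\be_1,\ldots,\be_{d_i}\}$, and put $\by_i=(\Omega^{(i)})^T\bu_i$. Also put $\bu_{-1}=\be_0$ and $\by_{-1}=(\Omega^{(0)})^T\be_0$. The column appended in step $i$ is
\[
h_i\big(\be_{j(i)}-(\be_{j(i)}^T\bu_{i-1})\,\be_0\big).
\]
It is predictable and orthogonal to $\bu_{i-1}$, so $(\Omega^{(i)})^T\bu_{i-1}=\by_{i-1}$. Therefore $\by_i$ is the projection of $\by_{i-1}$ onto the orthogonal complement of rows $1,\ldots,d_i$ of $\Omega^{(i)}$. In particular, $\by_N=0$ almost surely.

\paragraph{Step 3: Contraction.}
Fix $i\ge1$ and write $d=d_{i-1}$. Let $\bw$ be the component of row $j(i)$ of $\Omega^{(i)}$ orthogonal to the other rows among $1,\ldots,d$. Then $\chi_i=\|\bw\|_2^2/T_i$ is a chi-squared variable with $m-d+1$ degrees of freedom. Before the step, $\by_{i-1}$ was orthogonal to all of these $d$ rows. Thus
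\[
\bw^T\by_{i-1}=h_i\|\by_{i-1}\|_2\,\zeta_i,
\]
where $\zeta_i$ is the component of the new Gaussian vector in the direction of $\by_{i-1}$ (in any fixed direction if $\by_{i-1}=0$). The $\zeta_i$ are independent standard normal variables, independent of $\by_{-1}$, and
\begin{equation}\label{eq:contract}
\|\by_i\|_2^2\le\|\by_{i-1}\|_2^2\,\big(1-\varepsilon_i\zeta_i^2/\chi_i\big).
\end{equation}

Let $\mathcal A$ be the event that the following two conditions hold.
\begin{enumerate}
\item[(a)] $\chi_i\le m'-d_{i-1}-2$ for $1\le i\le N$.
\item[(b)] For $0\le i\le N$, the matrix formed by rows $1,\ldots,m$ of $\Omega^{(i)}$, scaled to have entries of unit variance, has smallest singular value at least $\varsigma=1/(10Mm^{3/2})$.
\end{enumerate}
A chi-squared variable with $\nu$ degrees of freedom exceeds $\nu+2\sqrt{\nu x}+2x$ with probability at most $e^{-x}$~\cite[Lemma~1]{LM}. By the choice of $\ell$, condition (a) fails with probability at most $0.1$. If a standard Gaussian $m\times m$ matrix has a singular value below $\varsigma$, then one of its rows is within $\sqrt m\,\varsigma$ of the span of the others. This has probability at most $m^{3/2}\varsigma$. So (b) also fails with probability at most $0.1$.

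For $0\le\varepsilon\le1$, $q>2$ and a standard normal variable $\zeta$,
\[
\E\exp\Big(-\frac{\varepsilon\zeta^2}{q-2}\Big)=\Big(1+\frac{2\varepsilon}{q-2}\Big)^{-1/2}\le e^{-\varepsilon/q}.
\]
We combine this with~\eqref{eq:contract}, condition (a), \eqref{eq:riemann} and $\E\|\by_{-1}\|_2^2=m\eta^2g^2$ to obtain
\begin{equation}\label{eq:ybound}
\E\big[\|\by_{i-1}\|_2^2\,\mathbf 1_{\mathcal A}\big]\le e\,m\,\eta^2\,\hat a_{d_i}^2,\qquad0\le i\le N.
\end{equation}

\paragraph{Step 4: Conclusion.}
The vector $\bu_i-\bu_{i-1}$ is supported on $1,\ldots,d_i$, and $(\Omega^{(i)})^T$ maps it to $\by_i-\by_{i-1}$, whose norm is at most $\|\by_{i-1}\|_2$. The entries in these rows of the sketch have standard deviation at least $\hat a_{d_i}$. By (b), we have $\|\bu_i-\bu_{i-1}\|_2\le\|\by_{i-1}\|_2/(\varsigma\hat a_{d_i})$ on $\mathcal A$. Hence~\eqref{eq:ybound} gives
\[
\E\Big[\mathbf 1_{\mathcal A}\sum_{i=0}^N\|\bu_i-\bu_{i-1}\|_2\Big]\le\frac{M\eta\sqrt{em}}{\varsigma}\le\frac{0.1}{\sqrt m}.
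\]
With probability at least $0.7$, therefore, $\|\bu_i-\be_0\|_2\le m^{-1/2}$ for all $i$. On this event $P\bu_N=0$ and
\[
\|(I-P)X\|_2\ge\|X^T\bu_N\|_2/\|\bu_N\|_2\ge\eta g/\sqrt2.
\]

It remains to enforce Assumption~\ref{ass}. If $\|\bu_i-\be_0\|_2$ ever exceeds $m^{-1/2}$, we set all later entries of row $0$ to zero. This preserves predictability and does not affect the event above. Row $0$ now always has squared norm at most $\eta^2g^2+m^{-1}\sum_{j\le r}a_j^2\le2a_1^2$, so $\sigma_1(X)\le\sqrt3\,s_1$. Deleting row $0$ leaves the singular values $a_1,\ldots,a_m$, and interlacing gives $\sigma_{j+1}(X)\le a_j=s_{j+1}$. Thus $X/2$ satisfies Assumption~\ref{ass}. Since $m\le M/2$, we have $\eta/(2\sqrt2)\ge1/(100M^5)$, which proves Theorem~\ref{thm:lower}.\qed

\subsection{Exact rate for exponentially decaying singular values}

Fix $\rho>1$. Let $\mathcal W(m,M)$ be the supremum of the median of $\|(I-P)X\|$ over all $n$ and all predictable $X\in\R^{n\times M}$ with $\sigma_j(X)\le\rho^{-j}$. Either the spectral or the Frobenius norm may be used.

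\begin{corollary}\label{cor:rate}
Let $\alpha=M/(m^2\log\rho)$, and let $\theta=\theta(\alpha)\in(\frac12,1)$ solve
\[
(1-\theta)^2=\alpha\big(1-e^{-\theta^2/\alpha}\big).
\]
Then, as $m\to\infty$ and uniformly in $M>m$,
\[
\mathcal W(m,M)=\rho^{-\theta m+O(\sqrt{m\log m})}.
\]
\end{corollary}

The function $\theta$ decreases strictly from $1$ to $\frac12$. Hence $\mathcal W=\rho^{-m+o(m)}$ if and only if $M=o(m^2)$, while $\mathcal W=\rho^{-m/2+o(m)}$ when $M/m^2\to\infty$.

\begin{proof}
Put $\varphi(x)=\psi_{M/\log\rho}(x^2)^{1/2}$, and let $x^*(k,M)$ solve $x+\varphi(x)=k$. Then $x^*(m,M)=\theta m$. Write $\G_M(\rho^{-1},\ldots,\rho^{-k})=\rho^{-x}$. Comparing sums with integrals gives
\[
(x-1)^2\le\frac{S_+}{\log\rho}\le x^2,\qquad
(k-x)^2\le\frac{S_-}{\log\rho}\le(k-x+1)^2.
\]
By~\eqref{eq:law}, it follows that $x^*(k,M)\le x\le x^*(k,M)+1$. The function $x^*$ is $1$-Lipschitz in $k$. Changing $M$ by $D$ changes $\varphi$, and therefore $x^*$, by at most $(D/\log\rho)^{1/2}$.

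The upper bound now follows from Theorem~\ref{thm:upper} with $\delta=1/7$, because $\Gamma=O(m^2)$. For $2m+2\le M\le m^3$, the lower bound follows from Theorem~\ref{thm:lower}, because $\ell=O(\sqrt{m\log m})$. For smaller $M$ we have $\theta m=m-O(\sqrt m)$, and the deterministic lower bound $\rho^{-m-1}$ suffices. For $M\ge m^3$ we have $\varphi(x)=x-O(1)$ on $[0,m]$, so $\theta m=m/2+O(1)$. In this case we pad the example with $m^3$ columns by zeros.
\end{proof}

\begin{remark}
Keeping $Z$ secret does not improve the rate: it suffices for the columns to depend on the \emph{range} of the current sketch. To see this, precede the construction of Theorem~\ref{thm:lower} by $K=\lceil m^{3/2}\rceil$ columns $\iota\be_{m+1},\ldots,\iota\be_{m+K}$, where $\iota=\rho^{-m-K-1}$. They add a block $\iota H$ to the sketch, with $H\in\R^{K\times m}$ Gaussian. Put $S=H^TH/K$. The matrix $\Omega S^{-1}\Omega^T$ is unchanged when $\Omega$ is multiplied from the right by an invertible matrix, so it is determined by the range of $\Omega$.

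Now define $\bu_i$ using the inner product $S^{-1}$ on $\R^m$. Conditionally on $H$, \eqref{eq:contract} holds in the new norm with $\chi_i$ replaced by $\operatorname{cond}(S)\chi_i$. With probability tending to one, $\|S-I\|_2=O(m^{-1/4})$. For $M\le m^3$ this is absorbed by increasing $\ell$ by $O(m^{3/4})$ and halving $\eta$. Accounting also for the $K$ extra columns, we obtain Corollary~\ref{cor:rate} for this restricted feedback, with the error term $O(m^{3/4})$.
\end{remark}

\section{Application to Subspace Acceleration}\label{sec:app}

If~\eqref{eq:seq} depends analytically on time, the singular values of the exact history decay exponentially~\cite{GKR,KT}. The prediction estimate of~\cite{GKR} uses polynomials of degree at most $\frac12\sqrt{M-1}$. A degree comparable to $m$ thus calls for $M\gtrsim m^2$, precisely the range in which Corollary~\ref{cor:rate} shows that decay of the singular values alone does not guarantee the classical rate. We give two conditions under which the classical accuracy is recovered.

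\subsection{Feedback through solver errors}

The matrix of Theorem~\ref{thm:lower} uses feedback to tilt its dominant singular directions. Small solver errors cannot do this, as a variation of the argument in~\cite{HMT} shows.

\begin{proposition}\label{prop:weak}
Let $X$ be predictable, and let $X^\circ$ be a deterministic matrix whose columns differ from those of $X$ by at most $\eta$ in norm. Let $m=r+p$ with $2\le r\le\min\{n,M\}$ and $p\ge4$. Then
\[
\E\|(I-P)X^\circ\|_F\le\mathcal E:=\Big(1+\frac{3m}p\Big)\Big[\Big(\sum_{j>r}\sigma_j(X^\circ)^2\Big)^{1/2}+\sqrt M\,\eta\Big].
\]
\end{proposition}

\begin{proof}
Let $X^\circ_r=U\Sigma V^T$ be a rank-$r$ truncated SVD of $X^\circ$, and put $Y=X-X^\circ_r$. The matrix $G=V^TZ\in\R^{r\times m}$ is standard Gaussian. Since $(I-P)XZ=0$,
\[
(I-P)X^\circ_r=(I-P)X^\circ_rZG^\dagger V^T=-(I-P)YZG^\dagger V^T.
\]
Because $Y$ is predictable, $YZ$ is a sum of martingale differences, and $\E\|YZ\|_F^2=m\,\E\|Y\|_F^2$. By~\cite[Proposition~10.4]{HMT}, $\|G^\dagger\|_2$ exceeds $te\sqrt m/(p+1)$ with probability at most $t^{-(p+1)}$ for $t\ge1$. Integration gives $\E\|G^\dagger\|_2^2\le e^2m/(p^2-1)\le9m/p^2$. By the Cauchy--Schwarz inequality,
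\[
\E\|(I-P)X^\circ_r\|_F\le\frac{3m}p\big(\E\|Y\|_F^2\big)^{1/2}.
\]
The claim follows from $\|Y\|_F\le\|X^\circ-X^\circ_r\|_F+\sqrt M\eta$ and the triangle inequality.
\end{proof}

Suppose that the systems~\eqref{eq:seq} are fixed in advance and are solved with residual norm at most $\mathrm{tol}$. Let $X^\circ$ contain the exact solutions, $X$ the computed ones, and take $\eta=\mathrm{tol}\cdot\max_i\|A(t_i)^{-1}\|_2$. The initial guess $\boldsymbol s^*$ at the next time $t$ minimizes the residual over the range of the sketch. Comparing it with $PX^\circ\boldsymbol c$ for any fixed $\boldsymbol c\in\R^M$, we obtain
\[
\E\|A(t)\boldsymbol s^*-\bb(t)\|_2\le\|A(t)\|_2\big(\|\bx(t)-X^\circ\boldsymbol c\|_2+\|\boldsymbol c\|_2\,\mathcal E\big).
\]
For the coefficients $\boldsymbol c$ of least-squares polynomial extrapolation, both $\|\bx(t)-X^\circ\boldsymbol c\|_2$ and $\|\boldsymbol c\|_2$ are estimated in~\cite{GKR}. Their bound on the initial guess therefore extends to inexact solves, however the solver errors depend on the sketch.

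\subsection{Redrawing the random matrix}

To limit roundoff, the implementation in~\cite{GKR} periodically draws a new $Z$ and recomputes the sketch. This also protects against feedback of any size.

\begin{corollary}\label{cor:redraw}
Suppose that Assumption~\ref{ass} holds with $s_j=\rho^{-j}$ and that $Z$ was redrawn $M_1$ columns ago. Then, with probability at least $0.9$ and uniformly in $M$,
\[
\|(I-P)X\|_F\le\rho^{-m+O(\sqrt{M_1+m})}.
\]
\end{corollary}

\begin{proof}
Condition on the state just before the redraw. The older columns then form a deterministic block $X'$, with corresponding Gaussian block $Z'$. Let $V$ be the full matrix of right singular vectors of $X'$. Replacing $X'$ by $X'V$ and $Z'$ by $V^TZ'$ preserves predictability, the final sketch, the singular values and the error. The $j$th column of $X'V$ has norm at most $\rho^{-j}$. For large $m$, the squared norms of those with $j>2m$ sum to at most $s_{m-18}^2/m$.

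The last statement of Theorem~\ref{thm:upper} therefore applies, with $\delta=1/30$ and with $M_1+2m$ in place of $M$. In the notation of the proof of Corollary~\ref{cor:rate}, we have $x^*(k,M_1+2m)\ge k-((M_1+2m)/\log\rho)^{1/2}$, which gives the claim.
\end{proof}

\section{Conclusions}

Drawing a fresh Gaussian vector for each column does not make the randomized range finder immune to feedback. Its worst-case error is governed by~\eqref{eq:intro}, which ranges from the smallest retained singular value for short histories to the geometric mean of the retained singular values for long ones. Algebraic rates are preserved. An exponential rate can be halved, and no greater loss is possible. The classical rate is restored by doubling the sketch size or by redrawing the random matrix every $o(m^2)$ columns. Feedback that enters only through solver errors contributes a term proportional to the solver tolerance.

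These are worst-case results, and we do not claim that a typical simulation realizes the lower bound. We have not optimized the polynomial factors or the index shifts in Theorems~\ref{thm:upper} and~\ref{thm:lower}, and the sharp behavior for small fixed $m$ remains open.

\end{document}
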